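\documentclass[10pt,twocolumn,aps,pra,floatfix]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mor}{\mathfrak{m}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\An}{\mathrm{An}}

\begin{document}

\title{A complete criterion for the indistinguishability of causal structures\\ from limited marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two causal structures are indistinguishable in a marginal scenario if they allow the same observable marginals. We characterize this relation for all pairs of Bayesian networks or Markov random fields, on variables with arbitrary finite alphabets, and for all scenarios in which each variable is observed at least on its own. From a structure and a scenario we compute a list of conditional independence relations, which in general involve variables that are never measured together. We prove that two structures are indistinguishable if and only if each implies the list of the other. The test runs in polynomial time, and it reduces to Markov equivalence when all variables are observed jointly. Sufficiency follows from adhesivity. Necessity rests on a rigidity theorem that lets us treat certain unobserved marginals as observed. As applications, we show that a single pair marginal, together with the one-variable marginals, can separate a structure from every structure that is not Markov equivalent to it, and that marginal entropies do not decide indistinguishability.
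\end{abstract}

\maketitle

\section{Introduction}

Data about a system often come in pieces. Different studies record different variables, and incompatible quantum observables have to be measured in separate runs. One then knows only the marginals on a family of sets of variables, called a marginal scenario. Before inferring a causal structure from such data, one would like to know which structures the data can tell apart at all.

When all variables are observed jointly, the answer is classical. Two Bayesian networks allow the same distributions exactly when they imply the same conditional independence relations, and this can be read off their graphs \cite{VermaPearl,Frydenberg}. Budroni, Miklin and Chaves \cite{BMC} raised the question for arbitrary marginal scenarios, for both Bayesian networks and Markov random fields (MRFs). Using the adhesivity of probability distributions \cite{Vorobev,Matus}, they proved that a structure cannot be falsified if all its independence relations hold in some triangulation of the scenario. This is a sufficient condition for membership in one equivalence class, that of the structures which allow everything. It leaves open when two falsifiable structures are indistinguishable.

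Several other lines of work come close to this question. Algorithms for overlapping data sets combine the independence relations found inside each data set \cite{Tillman,Triantafillou}, and thus use only part of the information in the marginals. Other approaches merge causal models of the separate data sets under further assumptions \cite{Janzing,Dhir,Gresele}. The theory of collapsibility finds, for a fixed graph, the smallest submodel that suffices for inference about a given set of variables \cite{Asmussen,Wang,HengU,HengD}. It does not ask whether a different graph could produce the same marginals. Finally, for structures with variables that are never observed, only partial classifications are known \cite{EvansMargins,EvansFree,Ansanelli}.

Here we solve the problem in the setting of Ref.~\cite{BMC}, where every variable belongs to at least one observed set. To our knowledge, no necessary and sufficient condition was known for general scenarios. The difficulty is that the marginals allowed by a structure form the projection of a nonlinear model. Such projections obey inequality constraints that are hard to derive even for a few variables. We show that one can decide whether two projections coincide without deriving any of these constraints.

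\section{Summary of the results}

Given a causal structure $\cG$ and a marginal scenario $\cM$, we construct in Sec.~\ref{sec:list} a subset $\Sigma_\cM(\cG)$ of the independence relations $\cI(\cG)$ implied by $\cG$. These relations account for all observable consequences of $\cG$: any joint distribution that satisfies them has marginals that $\cG$ can reproduce (Th.~\ref{th:suff}).

The main result (Th.~\ref{th:main}) is that $\cG$ and $\cH$ are indistinguishable in $\cM$ if and only if
\begin{equation}\label{eq:crit}
\Sigma_\cM(\cG)\subset\cI(\cH)\quad\text{and}\quad\Sigma_\cM(\cH)\subset\cI(\cG).
\end{equation}
Each of the two graphs may be directed or undirected, and the condition can be checked in polynomial time. In particular, indistinguishability is always explained by independence relations that the two structures share.

Most of the work goes into necessity, since the relations in $\Sigma_\cM(\cG)$ usually cannot be tested on any observed marginal. The main tool is Th.~\ref{th:ext} in Sec.~\ref{sec:enlarge}. It modifies a distribution so that any rival model of the observed marginals must also reproduce a larger, unobserved one. In Sec.~\ref{sec:main} we use it to enlarge the scenario step by step, until every relation in the list becomes observable.

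Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ex} contains examples, and Sec.~\ref{sec:concl} discusses the scope of the result.

\section{Preliminary notions}\label{sec:prelim}

\subsection{Graphs and causal structures}

Each node $v$ of a finite set $V$ carries a random variable $X_v$ with a finite alphabet. The alphabets are not fixed in advance. We write $[d]=\{1,\ldots,d\}$, and $\subset$ allows equality. The facts recalled in this subsection are standard \cite{Lauritzen}.

A {\it causal structure} $\cG$ is a directed acyclic graph (DAG) or an undirected graph on $V$. The subgraph induced on $W$ is $\cG[W]$, and $\cG-W=\cG[V\setminus W]$. In a DAG, $\pa(z)$ is the set of parents of $z$, and $\{z\}\cup\pa(z)$ is the {\it family} of $z$. The set $\An(W)$ consists of $W$ and its ancestors. The {\it moral graph} $\mor_\cG(W)$ has node set $\An(W)$, and two nodes are adjacent in it if both lie in the family of some $z\in\An(W)$.

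For disjoint $A,B,T$ with $A,B\neq\emptyset$, the relation $(A\perp B\,|\,T)$ belongs to $\cI(\cG)$ if $T$ separates $A$ from $B$. Separation is taken in $\cG$ if $\cG$ is undirected, and in $\mor_\cG(A\cup B\cup T)$ if $\cG$ is a DAG, where it is equivalent to $d$-separation. In both cases the relation belongs to $\cI(\cG)$ exactly when $(b\perp A\,|\,T)$ does for all $b\in B$. A {\it trek} is a path with no collider $\to z\leftarrow$; in an undirected graph every path is a trek. Two nodes $a,b$ are joined by a trek exactly when $(a\perp b)\notin\cI(\cG)$.

Let $\cP(\cG)$ be the set of distributions that satisfy $\cI(\cG)$. For a DAG these are the Bayesian networks $\prod_vP(x_v|x_{\pa(v)})$, and for an undirected graph they are the MRFs. Let $\cP^+(\cG)$ be the set of limits, on fixed alphabets, of strictly positive members of $\cP(\cG)$. For a DAG the two sets coincide. For an undirected graph, every strictly positive MRF is a product of functions on cliques, and every distribution with such a factorization lies in $\cP^+(\cG)$.

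Making a variable constant amounts to deleting its node. If the variables outside $W$ are constant, then $P\in\cP(\cG)$ if and only if the marginal $P_W$ lies in $\cP(\cG[W])$.

We call $W$ {\it rooted} in a DAG $\cG$ if $\cG[W]$ has a single source. This source, the {\it root}, then reaches all of $W$ by directed paths inside $W$. In an undirected graph, rooted will mean connected. The {\it shared bit} on $W$ is the distribution in which all variables in $W$ equal one fair bit and all others are constant (cf.\ Ref.~\cite{SteudelAy}). It lies in $\cP^+(\cG)$ if $W$ is rooted. Otherwise it is not even in $\cP(\cG)$, because two sources, or two components, of $\cG[W]$ must be independent.

\subsection{Marginal scenarios}

A {\it marginal scenario} $\cM$ is a family of subsets of $V$, called {\it contexts}, that covers $V$ and is closed under taking subsets. It is specified by its maximal contexts. Its 2-section $[\cM]_2$ is the graph whose edges are the two-element contexts. We write $\cM+F$ for the scenario obtained by adding $F$ and its subsets. Two distributions {\it agree on} $\cM$ if $P_M=Q_M$ for all $M\in\cM$. The marginals allowed by $\cG$ form the set
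\begin{equation}
\Pi_\cM(\cG)=\{(P_M)_{M\in\cM}\ |\ P\in\cP(\cG)\},
\end{equation}
and $\cG,\cH$ are {\it indistinguishable} in $\cM$ if $\Pi_\cM(\cG)=\Pi_\cM(\cH)$.

In the proofs we use a one-sided notion. For structures $\cK,\cL$ and a scenario $\cR$, write $\cK\preceq_\cR\cL$ if every $P\in\cP^+(\cK)$ agrees on $\cR$ with some $Q\in\cP(\cL)$. We call $Q$ a {\it match} of $P$. A match has the same one-variable marginals as $P$, and therefore lives on the same alphabets. By compactness, the distributions on given alphabets that have a match form a closed set.

\begin{obs}\label{obs:basic}
Let $\cK\preceq_\cR\cL$ and $Z\subset V$.
\begin{itemize}
\item[(a)] The same relation holds between $\cK-Z$ and $\cL-Z$, for the contexts disjoint from $Z$.
\item[(b)] A set that is connected in $[\cR]_2$ and rooted in $\cK$ is rooted in $\cL$.
\item[(c)] If $\{a,b\}\in\cR$ and $\cK$ has a trek from $a$ to $b$ avoiding $Z$, then so does $\cL$.
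\end{itemize}
\end{obs}

{\it Proof.---} For (a), make the variables in $Z$ constant. For (b), the shared bit on such a set is its own only possible match. For (c), take the shared bit on the trek. In a match, $X_Z$ is constant and $X_a,X_b$ are dependent, so $(a\perp b)\notin\cI(\cL-Z)$. $\square$

\section{Adhesivity and the independence constraints that affect the marginals}\label{sec:list}

In this section we define $\Sigma_\cM(\cG)$ and show that the remaining relations of $\cG$ put no further constraint on the marginals.

\subsection{Bayesian networks}

Number the nodes of the DAG $\cG$ as $1,\ldots,n$, with parents before children. We eliminate the nodes from last to first, keeping a list $\cF_v$ of subsets of $[v]$ whose marginals still have to be reproduced. Start with the list $\cF_n$ of maximal contexts. For $v=n,\ldots,1$, proceed as follows.
\begin{itemize}
\item[a1)] For each $F\in\cF_v$ containing $v$, put $C=F\cap\pa(v)$ and $A=F\setminus(C\cup\{v\})$. Let $N$ be the set of parents of $v$ that can be reached from $A$ in $\mor_\cG(A\cup\{v\})$ by a path containing no other parent of $v$. Put $T=C\cup N$.
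\item[a2)] For each such $F$, add $(v\perp A\,|\,T)$ to $\Sigma_\cM(\cG)$ if $A\neq\emptyset$. In either case, replace $F$ by $A\cup T$.
\item[a3)] Let $U_v\subset\pa(v)$ be the union of the sets $T$ found in a1). Append $U_v$ to the list and call the result $\cF_{v-1}$.
\end{itemize}
The moral graph in a1) does not change if parents of $v$ are added to $A\cup\{v\}$, and the neighbors of $v$ in it are exactly its parents. Hence, for $Z\subset\pa(v)$ and $A\neq\emptyset$,
\begin{equation}\label{eq:N}
(v\perp A\,|\,Z)\in\cI(\cG)\iff N\subset Z.
\end{equation}
In particular $\Sigma_\cM(\cG)\subset\cI(\cG)$. The set $N$ is a minimal separator close to $v$, of the kind used to compute collapsible sets in Ref.~\cite{HengD}. Step a3) is where different contexts interact, since one mechanism at $v$ has to serve all of them.

With $\ell$ maximal contexts, the procedure outputs at most $n(n+\ell)$ relations in polynomial time. The output may depend on the numbering, and our results hold for every choice.

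\subsection{Markov random fields}

A set $W$ is {\it convex} in an undirected graph $\cG$ if any two of its nodes that are joined by a path with interior outside $W$ are adjacent. Equivalently, $W$ contains every chordless path between two of its nodes. This is the collapsibility condition of Refs.~\cite{Asmussen,Wang}. For convex $W$, the relations of $\cI(\cG)$ that involve only nodes of $W$ are exactly those of $\cI(\cG[W])$, since every excursion of a path out of $W$ can be replaced by an edge.

The {\it hull} of a set is its smallest convex superset. It is found in polynomial time by repeatedly adding a shortest path that violates convexity. We define
\begin{equation}
\Sigma_\cM(\cG)=\bigcup_W\cI(\cG[W]),
\end{equation}
where $W$ runs over the hulls of the maximal contexts.

\subsection{Extension of the marginals}

\begin{theorem}\label{th:suff}
Let $\cG$ be a causal structure. Every distribution $P$ that satisfies $\Sigma_\cM(\cG)$ agrees on $\cM$ with some $Q\in\cP(\cG)$.
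\end{theorem}

{\it Proof.---} Let $\cG$ be a DAG. Put $Q(x)=\prod_vP(x_v|x_{U_v})$, choosing undefined conditionals arbitrarily. Then $Q\in\cP(\cG)$. We show by induction on $v$ that $Q_F=P_F$ for all $F\in\cF_v$. This is trivial for $v=0$. Assume it for $v-1$ and take $F\in\cF_v$. If $v\notin F$, then $F\in\cF_{v-1}$. Otherwise, both $A\cup T$ and $U_v$ belong to $\cF_{v-1}$. Thus $P$ and $Q$ agree on $A\cup T$ and, by the definition of $Q$, on $U_v\cup\{v\}\supset T\cup\{v\}$. Both satisfy $(v\perp A\,|\,T)$. On $A\cup T\cup\{v\}\supset F$, both therefore equal the adhesive extension
\begin{equation}
P(x_A,x_T)\,P(x_v,x_T)/P(x_T).
\end{equation}
Here and below, quotients with zero denominator are set to zero.

Now let $\cG$ be undirected. Say that a nonnegative function {\it splits} if it has the form $f(x_{A\cup T})g(x_{B\cup T})$ for every partition $V=A\cup T\cup B$ with no edge between $A$ and $B$. A distribution splits exactly when it lies in $\cP(\cG)$. Functions of a clique split, and so do members of $\cP(\cG[W])$ and products of functions that split.

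Start from the uniform distribution and apply the updates $Q\mapsto QP_W/Q_W$ cyclically over the hulls $W$. The support always contains that of $P$. By the convergence theorem for iterative proportional fitting \cite{Csiszar}, the sequence tends to a distribution with the prescribed marginals $P_W$ whenever these have a joint extension, as they do here. It remains to check that an update preserves $\cP(\cG)$. For $Q\in\cP(\cG)$,
\begin{equation}
Q\,\frac{P_W}{Q_W}=P_W\prod_D\frac{Q_{D\cup\partial D}}{Q_{\partial D}},
\end{equation}
where $D$ runs over the components of $\cG-W$ and $\partial D$ is the set of neighbors of $D$ in $W$. Each $\partial D$ is a clique, so $D\cup\partial D$ is convex and $Q_{D\cup\partial D}$ splits. The factor $P_W$ splits by assumption. Hence the product splits. $\square$

\section{Enlarging a marginal scenario}\label{sec:enlarge}

We now develop the tools for the converse. Throughout this section, $F$ is a context of $\cR$, partitioned as $F=\{b\}\cup A\cup C$ with $A\neq\emptyset$. For $S\subset V\setminus F$ we write $T=C\cup S$. We call $S$ a {\it cut} in $\cK$ if $(b\perp A\,|\,T)\in\cI(\cK)$, and a {\it minimal cut} if, in addition, no proper subset of $S$ is a cut. The aim is to add $F\cup S$ to the scenario.

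\subsection{Transfer of cuts}

The variables in a cut need not be observed together with $F$. Their one-variable marginals nevertheless limit the correlations they can carry, and this is enough to locate the cut.

\begin{lemma}\label{lem:cut}
Let $\cK\preceq_\cR\cL$ and let $S$ be a cut in $\cL$. If $\cK$ is undirected, then $S$ is a cut in $\cK$. If $\cK$ is a DAG, then $S\cap\An(F)$ is a cut in $\cK$, with ancestors taken in $\cK$.
\end{lemma}

{\it Proof.---} If $\cK$ is undirected, a path from $b$ to $A$ avoiding $T$ would give such a trek in $\cL$ by Obs.~\ref{obs:basic}(c), which is impossible.

Let $\cK$ be a DAG and suppose that the claim fails. Then $\mor_\cK(F)$ has a path $\gamma$ from $b$ to some $a\in A$ that avoids $T$. Take $m>2^{|S|}$ and define $P\in\cP(\cK)$ as follows. Nodes outside $\An(F)$ are constant. A node of $\An(F)$ outputs $0$ if one of its parents is $0$, or if two of its parents on $\gamma$ differ. Otherwise, a node off $\gamma$ outputs $1$, while a node on $\gamma$ copies its parents on $\gamma$, or is uniform on $[m]$ if it has none.

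If no variable in $F$ is $0$, then no variable in $\An(F)$ is $0$. Consecutive nodes of $\gamma$ then have equal values, so $X_a=X_b$. For each $j\in[m]$, the configuration $x^j$ with value $j$ on $\gamma$ and $1$ on the rest of $\An(F)$ has positive probability.

In a match $Q$, the variable $X_S$ takes at most $2^{|S|}$ values. Hence $x^j_F$ and $x^k_F$ occur together with the same value of $X_S$ for some $j\neq k$. Since $x^j_C=x^k_C$, the relation $(b\perp A\,|\,T)$ gives $Q(x^j_b,x^k_A,x^k_C)>0$. This configuration has no zero and has $X_a\neq X_b$, contradicting $Q_F=P_F$. $\square$

Taking $\cK=\cL$ shows that a minimal cut of a DAG lies in $\An(F)$. The lemma also shows that $\cK$ and $\cL$ have the same minimal cuts whenever $\cK\preceq_\cR\cL\preceq_\cR\cK$.

\subsection{Rigidity of a cut}

For fixed $X_C$, the relation $(b\perp A\,|\,T)$ is a nonnegative factorization of the matrix $P(x_A,x_b)$ through the alphabet of $X_S$. Uniqueness of such factorizations is usually obtained from anchors, that is, outcomes that occur for only one value of the intermediate variable \cite{Donoho,Arora}. In a DAG, $X_A$ may have no anchors, because it may have to be independent of part of $X_S$. We therefore use events that determine $X_S$ unless one of its coordinates takes a designated error value.

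Let $S=S_1\cup S_2$ be a partition of a nonempty set $S$, with empty parts allowed, and let $d>3|S|$. A string $q$ {\it avoids} $e\in[d]^{S_1}$ if $q_s\neq e_s$ for all $s\in S_1$.

\begin{lemma}\label{lem:rigid}
Let $P$ and $Q$ satisfy $(b\perp A\,|\,T)$, with $X_T\in[d]^T$ and $P_F=Q_F$. Let $\rho\in[d]^{S_1}$ and $\phi\in[d]^S\cup\{*\}$ be functions of $X_b$. For $c\in[d]^C$, $q\in[d]^S$ and $e\in[d]^{S_1}$, let $E_{cqe}$ be an event determined by $X_A$. Assume that under $P$, for all $c,q,e$:
\begin{itemize}
\item[(r1)] $\rho=X_{S_1}$, and $\phi=q$ implies $X_S=q$;
\item[(r2)] each of the events $\{\phi=q\}$ and $E_{cqe}$ has positive probability jointly with $X_T=(c,q)$;
\item[(r3)] if $E_{cqe}$ occurs, $X_C=c$, and $X_S$ avoids $e$, then $X_S=q$.
\end{itemize}
Then there are permutations $\pi_c$ of $[d]^S$ such that
\begin{equation}\label{eq:perm}
Q\big(x_F,X_S=\pi_{x_C}(q)\big)=P(x_F,X_S=q).
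\end{equation}
\end{lemma}

{\it Proof.---} Fix $c$, condition both distributions on $X_C=c$, and put $k=|S_1|$. For $\sigma\in[d]^S$ let
\begin{equation}
B_\sigma=\{q\in[d]^S\ |\ Q(\phi=q,X_S=\sigma)>0\}.
\end{equation}
We first show that each $B_\sigma$ is a singleton.

Let $q$ avoid $e$. By (r2) and conditional independence, $P(E_{cqe},\phi=q)>0$. Hence $Q(E_{cqe},\phi=q,X_S=\sigma)>0$ for some $\sigma$. For any $q'\in B_\sigma$, conditional independence under $Q$ gives $Q(E_{cqe},\phi=q')>0$, and the same then holds under $P$. By (r1) and (r3), $q$ is the only element of $B_\sigma$ that avoids $e$. Different $q$ thus give different $\sigma$. For each $e$, at least $d^{|S|}(1-1/d)^k$ indices $\sigma$ therefore have exactly one element of $B_\sigma$ avoiding $e$.

Let $w(B)$ be the probability that exactly one element of $B$ avoids a uniformly random $e$. Averaging over $e$ gives
\begin{equation}\label{eq:count}
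\sum_{\sigma\in[d]^S}w(B_\sigma)\geq d^{|S|}(1-1/d)^k.
\end{equation}
We have $w(\emptyset)=0$, and $w(B)=(1-1/d)^k$ for a singleton. If $|B|\geq2$, at least one of two fixed elements must fail to avoid $e$, so
\begin{equation}
w(B)\leq 2k/d<1-k/d\leq(1-1/d)^k.
\end{equation}
By Eq.~\eqref{eq:count}, all $B_\sigma$ are singletons. They cover $[d]^S$ by (r2). Thus there is a permutation $\pi_c$ such that, under $Q$, $\phi=q$ implies $X_S=\pi_c(q)$. Relabel the values of $X_S$ in $Q$ so that $\pi_c$ is the identity.

Under both distributions, the law of $X_A$ given $X_S=q$ now equals its law given $\phi=q$. It is therefore the same for both, and we call it $\mu_q$. For each value $\beta$ of $X_b$, the equality $Q_F=P_F$ reads
\begin{equation}\label{eq:mix}
\sum_{q'}Q(\beta,q')\,\mu_{q'}=\sum_{q'}P(\beta,q')\,\mu_{q'}.
\end{equation}
Put $r=\rho(\beta)$. Only terms with $q'_{S_1}=r$ contribute on the right. If $q_{S_1}\neq r$, choose $e$ avoided by both $q$ and $r$, and evaluate Eq.~\eqref{eq:mix} on $E_{cqe}$. The right side vanishes by (r3), while $\mu_q(E_{cqe})>0$ by (r2). Hence $Q(\beta,q)=0=P(\beta,q)$.

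Both sums therefore run over $q'$ with $q'_{S_1}=r$. For such a $q$, choose $e$ avoided by $r$ and evaluate on $E_{cqe}$ again. Only $q'=q$ survives, so $Q(\beta,q)=P(\beta,q)$. Multiplying by $\mu_q(x_A)$ gives Eq.~\eqref{eq:perm}. $\square$

\subsection{Adding a cut to a context}

We call the partition $S=S_1\cup S_2$ of a cut {\it admissible} in $\cK$ if the following conditions hold.
\begin{itemize}
\item[(h1)] If $\cK$ is undirected, $S_1=\emptyset$. If $\cK$ is a DAG, $S_1\subset\pa(b)$ and no proper subset of $S_1$ is a cut in $\cK-S_2$.
\item[(h2)] Each $s\in S_2$ is adjacent to $b$, and some trek from $b$ to $A$ avoids $T\setminus\{s\}$.
\end{itemize}
Since $S$ is a cut, the trek in (h2) passes through $s$. Given $P$, let $\widehat P$ be the distribution obtained by appending a copy of $X_{S_1}$ to $X_b$.

\begin{theorem}\label{th:ext}
Let $\cK\preceq_\cR\cL$. Let $S=S_1\cup S_2$ be a cut in both structures, with a partition that is admissible in $\cK$. Then, for every $P\in\cP^+(\cK)$, the distribution $\widehat P$ agrees on $\cR+(F\cup S)$ with a member of $\cP(\cL)$.
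\end{theorem}

{\it Proof.---} We may assume that $S\neq\emptyset$ and, after enlarging the alphabets, that all of them equal $[d]$ with $d>3|S|$.

{\it Step 1: reduction to a perturbation.} The conclusion is preserved under limits. We may therefore assume that $P$ is strictly positive and gives different probabilities to different subsets of $[d]^V$. Such distributions are dense in $\cP^+(\cK)$. Indeed, the difference between the weights of two distinct subsets is a polynomial in the factors of $P$, and it is nonzero at a suitable point mass.

We will construct $P_\epsilon\in\cP^+(\cK)$, on alphabets independent of $\epsilon$ and with $X_T\in[d]^T$, that satisfy (r1)--(r3) and tend to $\widehat P$ as $\epsilon\to0$. This suffices. Take matches $Q_\epsilon\in\cP(\cL)$ and apply Lemma~\ref{lem:rigid}. Along a subsequence, the permutations $\pi_c$ are fixed and $Q_\epsilon$ tends to some $Q\in\cP(\cL)$. Then $Q$ agrees with $\widehat P$ on $\cR$, and Eq.~\eqref{eq:perm} holds for $Q$ and $\widehat P$. For $s\in S$ and $j\in[d]$, the equality $Q(X_s=j)=P(X_s=j)$ says that the sets
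\begin{equation}
\{(c,q)\,|\,\pi_c(q)_s=j\}\quad\text{and}\quad\{(c,q)\,|\,q_s=j\}
\end{equation}
have the same probability under $P_T$. They are therefore equal. So every $\pi_c$ is the identity, and $Q$ agrees with $\widehat P$ on $F\cup S$.

In the constructions below, nodes outside $T$ carry extra entries. A value whose flags and records all equal $*$ is identified with the corresponding value under $\widehat P$.

{\it Step 2: undirected $\cK$.} Consider the components of $\cK-T$ that meet $A\cup\{b\}$, and give each of their nodes a {\it flag} in $[d]^S\cup\{*\}$. Require the flags to be equal within each component. Require also that a flag $q\neq*$ at a neighbor of $s\in S$ satisfies $q_s=x_s$. Give each allowed configuration the weight $P(x)\epsilon^j$, where $j$ is the number of flags different from $*$, and normalize.

All new factors live on nodes and edges, so $P_\epsilon\in\cP^+(\cK)$. Let $\phi$ be the flag of $b$, and let $E_{cqe}$ be the event that all nodes of $A$ have flag $q$. By (h2), each $s\in S$ is adjacent to $b$ and to a component that meets $A$. This gives (r1) and (r3), and (r2) follows from the positivity of $P$.

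{\it Step 3: the graph of a DAG $\cK$.} For a node $t$, let $J(t)$ be the set of nodes $y\notin T$ with a directed path to $t$ whose nodes other than $t$ lie outside $T$. This includes $y=t$ if $t\notin T$. Put $T_1=C\cup S_1$ and $J_0=\bigcup_{a\in A}J(a)$. Starting from $J_0$, repeatedly add a set $J(t)$, with $t\in T_1$, that meets the current set. Let $J$ be the final set, ordered by time of insertion with ties broken arbitrarily. Call $t\in T$ {\it controlled} if $J(t)$ meets $J$, and let $\delta(t)$ be the first node of $J(t)\cap J$.

For $t\in F\cup S$, any two nodes of $J(t)$ are connected in $\mor_\cK(F\cup S)-T$. Thus all nodes of $J$ are connected to $A$ in that graph, whereas $b$ is not. It follows that $J\cap J(b)=\emptyset$ and that no child of $b$ is controlled. We claim:
\begin{itemize}
\item[(i)] each $s\in S_2$ is a parent of a node of $J_0$, or is controlled with $\delta(s)\in J_0$;
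\item[(ii)] each $s\in S_1$ is controlled, or is a parent of a node of $J$, or is a parent of a controlled node of $T_1$.
\end{itemize}

For (i), take the part of the trek in (h2) from $s$ to $a\in A$. Either it is directed from $s$ to $a$, or its source lies in $J(s)\cap J(a)$.

For (ii), condition (h1) gives a path from $A$ to $b$ in $\mor_{\cK-S_2}(F)$ that avoids $T\setminus\{s\}$. It passes through $s$ because $S$ is a cut. We follow it from $A\subset J$ up to $s$. Suppose that the current node $y$ lies in $J$, and let $y'$ be the next one. Both lie in the family of a node $z$ that has a directed path to $F$ in $\cK-S_2$. Let $t$ be the first node of that directed path in $F\cup S_1$. All members of the family of $z$ outside $T$ belong to $J(t)$. In particular $y\in J\cap J(t)$, so $t\neq b$ and $J(t)\subset J$. If $y'\neq s$, we get $y'\in J$ and continue. If $y'=s$, there are two cases. Either $s=z=t$ is controlled, or $s$ is a parent of $z$, where $z\in J$ or $z=t$ is a controlled node of $T_1$. This proves (ii).

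{\it Step 4: the perturbation for a DAG.} Each node draws an ordinary value in $[d]$ from its conditional distribution under $P$, given the ordinary values of its parents. We make three changes.
\begin{itemize}
\item[b1)] Each $y\in J$ draws a {\it record}, which is $*$ with probability $1-\epsilon$. Otherwise it is uniform among the pairs $\theta=(p,e)\in[d]^T\times[d]^{T_1}$ for which $p$ agrees with the values of the parents of $y$ in $T$. Every node $y\notin T$ appends to its value the records of all nodes of $J(y)\cap J$. Apart from its own, it receives these from its parents.
\item[b2)] A controlled node $t$ reads the record of $\delta(t)$. If it is $*$, nothing changes. Suppose it is $\theta=(p,e)$. If $t\in S_2$, it outputs $p_t$. If $t\in T_1$, it tests whether all nodes of $J(t)$ have record $\theta$ and all its parents in $T$ agree with $p$. It outputs $p_t$ if the test succeeds and $e_t$ otherwise.
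\item[b3)] The node $b$ appends $\rho=X_{S_1}$ and a flag $\phi$, which is $*$ with probability $1-\epsilon$. Otherwise $\phi$ is uniform among the $q\in[d]^S$ that agree with the parents of $b$ in $S$. If $\phi=q$, each child $s\in S$ of $b$ outputs $q_s$.
\end{itemize}
Rules b2) and b3) never act on the same node, and each node consults only its parents. Hence $P_\epsilon\in\cP(\cK)$, and $P_\epsilon\to\widehat P$. Property (r1) holds because every node of $S$ is a parent or a child of $b$.

Given $c,q,e$, put $p=(c,q)$, extend $e$ to $T_1$ by choosing $e_t\neq c_t$ for $t\in C$, and put $\theta=(p,e)$. Let $E_{cqe}$ be the event that all nodes of $J_0$ have record $\theta$. It is determined by $X_A$.

To check (r2), fix ordinary values with $x_T=p$. They occur with positive probability together with $\phi=q$ and all records equal to $*$. They also occur with positive probability together with $\phi=*$ and all records equal to $\theta$.

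Under the assumptions of (r3), $X_t\neq e_t$ for all $t\in T_1$. So a controlled $t\in T_1$ has passed its test whenever $\delta(t)$ has record $\theta$. When $J(t)$ is added in the construction of $J$, the node $\delta(t)$ is already present. By induction, all nodes of $J$ have record $\theta$, and all controlled nodes of $T_1$ have passed their tests. Claims (i) and (ii) now give $X_s=p_s$ for all $s\in S$, which is (r3). $\square$

\section{Indistinguishability of causal structures}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $\cM$ be a marginal scenario on $V$, and let each of $\cG,\cH$ be a DAG or an undirected graph on $V$. The following are equivalent:
\begin{itemize}
\item[$(i)$] $\cG$ and $\cH$ are indistinguishable in $\cM$;
\item[$(ii)$] $\cG\preceq_\cM\cH\preceq_\cM\cG$;
\item[$(iii)$] $\Sigma_\cM(\cG)\subset\cI(\cH)$ and $\Sigma_\cM(\cH)\subset\cI(\cG)$.
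\end{itemize}
Condition $(iii)$ can be decided in time polynomial in $|V|$ and the number of maximal contexts.
\end{theorem}

Condition $(ii)$ shows that distinguishability does not depend on degenerate distributions. If $(iii)$ fails, one of the structures has a strictly positive distribution whose marginals lie at positive distance from those allowed by the other on the same alphabets.

The next two subsections prove that $(ii)$ implies $(iii)$, first for the list of an undirected graph and then for the list of a DAG.

\subsection{The list of a Markov random field}

\begin{lemma}\label{lem:und}
Let $\cG\preceq_\cR\cH\preceq_\cR\cG$, with $\cH$ undirected. Let $F=\{b\}\cup A\cup C\in\cR$, and let $S$ be a minimal cut that consists of neighbors of $b$ in one of the two graphs. Then both relations hold for $\cR+(F\cup S)$.
\end{lemma}

{\it Proof.---} By Lemma~\ref{lem:cut}, $S$ is a minimal cut in both graphs. For each $s\in S$, minimality in $\cH$ gives a path from $b$ to $A$ avoiding $T\setminus\{s\}$, and Obs.~\ref{obs:basic}(c) gives such a trek in $\cG$. Let $\cK$ be the graph in which $S$ consists of neighbors of $b$, and let $\cL$ be the other. The partition $S_1=\emptyset$, $S_2=S$ is admissible in $\cK$, so Th.~\ref{th:ext} gives $\cK\preceq\cL$ for the larger scenario. The pairs $\{s,b\}$ are now contexts, so they are adjacent in $\cL$ by Obs.~\ref{obs:basic}(b). Thus Th.~\ref{th:ext} also applies with $\cK$ and $\cL$ exchanged. $\square$

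\begin{lemma}\label{lem:hull}
Let $\cG\preceq_\cM\cH\preceq_\cM\cG$, with $\cH$ undirected. Every context lies in a set $F$ that is convex in $\cH$ and inside which $\cG$ and $\cH$ imply the same relations. If $\cG$ is undirected, $F$ can be taken convex in $\cG$ too. In particular, $\Sigma_\cM(\cH)\subset\cI(\cG)$.
\end{lemma}

{\it Proof.---} Take a maximal scenario $\cR\supset\cM$ for which both relations hold, and a maximal context $F$ of $\cR$. Suppose that $a,b\in F$ are nonadjacent in $\cH$ and are joined by a path with interior outside $F$. Put $A=\{a\}$ and $C=F\setminus\{a,b\}$. The neighbors of $b$ outside $F$ form a cut in $\cH$, and the empty set does not. So they contain a nonempty minimal cut, and Lemma~\ref{lem:und} contradicts maximality. Hence $F$ is convex in $\cH$, and by symmetry in $\cG$ if $\cG$ is undirected. Lemma~\ref{lem:cut} with $S=\emptyset$, applied to the subsets of $F$, shows that the relations inside $F$ coincide. $\square$

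\subsection{The list of a Bayesian network}

Now let $\cG$ be a DAG, numbered as in Sec.~\ref{sec:list}. If $\cH$ is also a DAG, there is a new difficulty. The copy that Th.~\ref{th:ext} appends to a node cannot simply be deleted from a match, since the children of that node may have used it. We therefore relax both graphs on the nodes that the procedure a1)--a3) has reached.

For a DAG $\cH$ and $1\leq v\leq n+1$, define two DAGs.
\begin{itemize}
\item $\cH_v$ has an arrow $u\to w$ whenever $\cH$ has a directed path from $u$ to $w$ whose interior nodes are all $\geq v$.
\item $\cG_v$ is obtained from $\cG$ by adding all arrows $u\to w$ with $u<w$ and $w>v$.
\end{itemize}
For undirected $\cH$, simply put $\cH_v=\cH$ and $\cG_v=\cG$. In both cases $\cH_{n+1}=\cH$, $\cG_{n+1}=\cG$ and $\cI(\cH_v)\subset\cI(\cH)$. While enlarging $\cR$, we will maintain
\begin{equation}\label{eq:inv}
\cG\preceq_\cR\cH_v\preceq_\cR\cG_v.
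\end{equation}

\begin{obs}\label{obs:erase}
Let $\cH$ be a DAG and $y\geq v$.
\begin{itemize}
\item[(a)] Applying a function to $X_y$ preserves $\cP(\cG_v)$.
\item[(b)] Let $Q\in\cP(\cH_v)$, and let $X_y$ contain an entry that almost surely equals $X_Z$, where $Z$ is a set of parents of $y$ in $\cH_v$. Deleting this entry gives a member of $\cP(\cH_v)$.
\item[(c)] Equation~\eqref{eq:inv} for $v+1$ implies Eq.~\eqref{eq:inv} for $v$.
\end{itemize}
\end{obs}

{\it Proof.---} (a) The graph $\cG_v$ constrains only the marginal on $[v]$, where $v$ has no children. (b) In $\cH_v$, every parent of $y$ is a parent of every child of $y$, so the children can recompute the entry.

(c) The first relation persists because arrows are only added. The graph $\cH_v$ arises from $\cH_{v+1}$ by joining the parents of $v$ to its children. Given $P\in\cP(\cH_v)$, append to $X_v$ the values of its parents. The result lies in $\cP(\cH_{v+1})$, so it has a match in $\cP(\cG_{v+1})\subset\cP(\cG_v)$. Delete the appended entry using (a). $\square$

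The next lemma handles steps a1) and a2).

\begin{lemma}\label{lem:absorb}
Assume Eq.~\eqref{eq:inv}. Let $F\in\cR$ have largest node $v$, define $A,C,T$ as in a1), and suppose that $A\neq\emptyset$. Then $(v\perp A\,|\,T)\in\cI(\cH)$, and Eq.~\eqref{eq:inv} holds for $\cR+(F\cup T)$.
\end{lemma}

{\it Proof.---} Take $b=v$ and $S=T\setminus C$. By Eq.~\eqref{eq:N}, $S$ is a minimal cut in $\cG$, and it consists of parents of $v$. For undirected $\cH$, Lemmas~\ref{lem:cut} and \ref{lem:und} give the claim. Let $\cH$ be a DAG. The graphs $\cG$ and $\cG_v$ coincide on $[v]$, which contains all ancestors of $F\cup S$ in both. They thus have the same cuts inside $S$ and the same treks from $v$ to $A$, also after deleting nodes.

{\it Step 1: $S$ is a minimal cut in $\cH_v$.} By Lemma~\ref{lem:cut} and $\cH_v\preceq_\cR\cG_v$, some $S'\subset S$ is a cut in $\cH_v$. By $\cG\preceq_\cR\cH_v$, any such $S'$ contains a cut of $\cG$, so $S'=S$. In particular, $(v\perp A\,|\,T)\in\cI(\cH)$.

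{\it Step 2: each $t\in T$ is adjacent to $v$ in $\cH_v$.} For $t\in C$ this is Obs.~\ref{obs:basic}(b). For $t\in S$, apply Th.~\ref{th:ext} to $\cG\preceq_\cR\cH_v$ with $S_1=S$. Take $P$ in which $X_t$ is a fair bit and all other variables are constant. Up to relabeling, $\widehat P$ is the shared bit on $\{t,v\}$, and the theorem places it in $\cP(\cH_v)$.

From now on, let $S_1$ consist of the nodes of $S$ that are parents of $v$ in $\cH_v$, and $S_2$ of those that are children of $v$ in $\cH_v$.

{\it Step 3: this partition is admissible in $\cH_v$.} In this step all notions refer to $\cH_v$. By minimality, $S\subset\An(F)$. Let $Y$ be the set of nodes connected to $A$ in $\mor_{\cH_v}(F)-T$. Then $v$ is neither in $Y$ nor adjacent to it in the moral graph. So a node of $T$ with a parent in $Y$ is not a child of $v$, and by Step 2 it is a parent of $v$.

Let $z\in\An(F)$ be a node whose family meets $Y$. Then $z\in Y$ or $z\in T\cap\pa(v)$. Follow a directed path from $z$ towards $F$, and stop at the first node $t\in F\cup S$. The nodes before $t$ lie in $Y$, so
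\begin{equation}\label{eq:t}
t\in A\quad\text{or}\quad t\in T\cap\pa(v).
\end{equation}
In particular, $z$ belongs to $\An(F)$ in $\cH_v-S_2$ as well.

For $s\in S$, minimality gives a path in $\mor_{\cH_v}(F)$ from $A$ to $s$ whose other nodes lie in $Y$. Each of its edges comes from the family of a node $z$ as above. If $s\in S_1$, the path therefore survives in $\mor_{\cH_v-S_2}(F)$, where it continues from $s$ to $v$. This proves (h1). If $s\in S_2$, consider $z$ and $t$ for the last edge. Since $z\notin S_2$, the node $s$ is a parent of $z$, and we have
\begin{equation}
v\to s\to z\to\cdots\to t.
\end{equation}
Acyclicity excludes $t\in\pa(v)$. By Eq.~\eqref{eq:t}, this is a directed path to $A$ that meets $T$ only in $s$. This proves (h2).

{\it Step 4: the same partition is admissible in $\cG$.} All of $S$ consists of parents of $v$ in $\cG$. If a proper subset of $S_1$ were a cut in $\cG-S_2$, it would be one in $\cG_v-S_2$. By Obs.~\ref{obs:basic}(a) and Lemma~\ref{lem:cut}, it would contain a cut of $\cH_v-S_2$, contrary to Step 3. The treks needed for (h2) come from Step 3 and Obs.~\ref{obs:basic}(c).

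{\it Step 5: enlarging the scenario.} Apply Th.~\ref{th:ext} with this partition to both relations in Eq.~\eqref{eq:inv}. The resulting distributions agree with $\widehat P$ on $F\cup S$, so the entry appended to $X_v$ equals $X_{S_1}$ almost surely. We delete it, using Obs.~\ref{obs:erase}(b) in $\cH_v$ and Obs.~\ref{obs:erase}(a) in $\cG_v$. This gives matches of $P$ on $\cR+(F\cup S)$. $\square$

We turn to step a3). The whole set $U_v$ cannot always be treated as observed, since two different triangulations of a scenario are indistinguishable. It will be enough to add its {\it core}. The core $U^\circ$ of a set $U$ consists of the nodes of $U$ that are nonadjacent in $\cG$ to some other node of $U$.

Say that $u$ is {\it tied} to $w$ if $u\to w$ in $\cG$ and there is a set $W$, with root $w$ in $\cG$, such that both $W$ and $W\cup\{u\}$ are connected in $[\cR]_2$. We need two properties of an arrow $u\to w$ of $\cG$.
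\begin{itemize}
\item[(t1)] If $\{u,w\}\in\cR$, then $u$ is tied to $w$, with $W=\{w\}$.
\item[(t2)] If $u$ and $w$ are both tied to $v$, with sets $W_u$ and $W_w$, then $u$ is tied to $w$, with $W=\{w\}\cup W_u\cup W_w$.
\end{itemize}
The next proof uses observed perfect correlations to certify that a copy is faithful, an idea familiar from Ref.~\cite{Fritz}.

\begin{lemma}\label{lem:merge}
Assume Eq.~\eqref{eq:inv}, and let every node of $U$ be tied to $v$. Then Eq.~\eqref{eq:inv} holds for $\cR+U^\circ$.
\end{lemma}

{\it Proof.---} We may assume $U^\circ\neq\emptyset$. Let $D$ be the union of the sets that tie the nodes of $U$ to $v$. It has root $v$ in $\cG$, so all its nodes are $\geq v$. It is connected in $[\cR]_2$, and each node of $U$ has a neighbor in $D$ in that graph.

Let $u,u'\in U$ be nonadjacent in $\cG$. The sets $D\cup\{u\}$ and $D\cup\{u'\}$ are rooted in $\cG$, hence in $\cH_v$ by Obs.~\ref{obs:basic}(b). Their union has the two sources $u,u'$ in $\cG_v$, so by the same observation it is not rooted in $\cH_v$. This is impossible for undirected $\cH$, so $\cH$ is a DAG.

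If the root of $D\cup\{u\}$ in $\cH_v$ were in $D$, the root of $D\cup\{u'\}$ would reach the whole union. Hence that root is $u$. Every $y\in D$ is thus reached from $u$ by a directed path of $\cH_v$ with interior in $D$. By the definition of $\cH_v$, $u$ is a parent of $y$. We conclude that all nodes of $U^\circ$ are parents, in $\cH_v$, of all nodes of $D$.

Now take $P$ in $\cP(\cG)$ or in $\cP(\cH_v)$, and append a copy of $X_{U^\circ}$ to every $X_y$ with $y\in D$. The result lies in the same model. In $\cG$, the root $v$ reads these values and passes them on, and in $\cH_v$ each node reads them directly. Let $Q$ be a match in $\cP(\cH_v)$ or $\cP(\cG_v)$, respectively.

Under $Q$, all the appended entries are equal, because $D$ is connected in $[\cR]_2$. Their $u$-component equals $X_u$, because $u$ shares a context with a node of $D$. Thus they all equal $X_{U^\circ}$, and the marginal of $X_v$ gives $Q_{U^\circ}=P_{U^\circ}$. Deleting the entries by Obs.~\ref{obs:erase}(a),(b) gives a match of $P$ on $\cR+U^\circ$. $\square$

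\begin{lemma}\label{lem:dag}
If $\cG$ is a DAG and $\cG\preceq_\cM\cH\preceq_\cM\cG$, then $\Sigma_\cM(\cG)\subset\cI(\cH)$.
\end{lemma}

{\it Proof.---} Call a set $F$ {\it certified} if $F^\circ\in\cR$ and $u$ is tied to $w$ for every arrow $u\to w$ of $\cG[F]$. Contexts of $\cR$ are certified by (t1), and certified sets stay certified when $\cR$ grows.

We run a1)--a3) and show that, before $v$ is processed, there is a scenario $\cR\supset\cM$ for which Eq.~\eqref{eq:inv} holds at $v+1$ and all sets in $\cF_v$ are certified. For $v=n$ take $\cR=\cM$. In general, first pass from $v+1$ to $v$ by Obs.~\ref{obs:erase}(c); for undirected $\cH$ nothing changes. Then consider in turn each $F\in\cF_v$ that contains $v$.

If $A=\emptyset$, then $F$ is replaced by $T=F\setminus\{v\}$. This set has the same core as $F$, so it is certified. Its nodes are tied to $v$ because $F$ is certified.

If $A\neq\emptyset$, then $A\cup\{v\}\subset F^\circ$, so a1) gives the same sets $A$ and $N$ for $F^\circ$ as for $F$. A node of $C\setminus F^\circ$ is adjacent to every node of $A$, and hence lies in $N$. So a1) also gives the same set $T$. Lemma~\ref{lem:absorb}, applied to $F^\circ$, shows that $(v\perp A\,|\,T)\in\cI(\cH)$ and lets us add $A\cup T\cup\{v\}$ to $\cR$. Now $A\cup T$ is certified, and the nodes of $T$ are tied to $v$ by (t1).

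After these steps, every node of $U_v$ is tied to $v$. Lemma~\ref{lem:merge} adds $U_v^\circ$ to $\cR$, and then $U_v$ is certified by (t2). This completes the induction, in which every relation of $\Sigma_\cM(\cG)$ has been shown to lie in $\cI(\cH)$. $\square$

\subsection{Proof of the criterion}

{\it Proof of Th.~\ref{th:main}.---} Condition $(i)$ implies $(ii)$ because $\cP^+\subset\cP$. Lemmas~\ref{lem:hull} and \ref{lem:dag}, applied to each structure according to its type, show that $(ii)$ implies $(iii)$. Under $(iii)$, every $P\in\cP(\cH)$ satisfies $\Sigma_\cM(\cG)$, so Th.~\ref{th:suff} gives $\Pi_\cM(\cH)\subset\Pi_\cM(\cG)$. The reverse inclusion follows by symmetry, which proves $(i)$.

Each relation is tested by a graph search, and the list of a DAG has polynomial length. For an undirected graph, it suffices to test $(u\perp w\,|\,W\setminus\{u,w\})$ for the nonadjacent pairs $u,w$ of each hull $W$. Indeed, separation and $d$-separation obey the graphoid axioms, under which the pairwise Markov property implies the global one \cite{Lauritzen}. $\square$

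For two MRFs the criterion takes a particularly simple form.

\begin{corollary}\label{cor:mrf}
Two undirected graphs are indistinguishable in $\cM$ if and only if each maximal context has the same hull in both, and the two graphs coincide on each of these hulls.
\end{corollary}

{\it Proof.---} Under this condition the two lists are equal, and Th.~\ref{th:main} applies. Conversely, Lemma~\ref{lem:hull} puts each context in a set $F$ that is convex in both graphs and has $\cI(\cG[F])=\cI(\cH[F])$. Hence $\cG[F]=\cH[F]$, and both hulls are computed inside this common subgraph. $\square$

\section{Examples}\label{sec:ex}

\subsection{Two special cases}

If $V$ is itself a context, the list of a DAG contains, for each node, its independence from the other earlier nodes given its parents. The list of an undirected graph is all of $\cI(\cG)$. Theorem~\ref{th:main} then reduces to Markov equivalence.

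If $\cH$ is complete, Th.~\ref{th:main} says that $\cG$ cannot be falsified exactly when its list is empty. The triangulation condition of Ref.~\cite{BMC} is not necessary for this. Take the undirected four-cycle, with its edges as contexts. Each edge is its own hull, so the list is empty. Yet every triangulation loses one of the two independence relations of the cycle. This example falls under case $(ii)$ of Th.~4 of Ref.~\cite{BMC}, so that case does not by itself guarantee falsifiability.

\subsection{Falsifiable but indistinguishable structures}

Let the maximal contexts be $\{a,x\}$, $\{x,y\}$ and $\{y,b\}$, and consider
\begin{align}
\cG&:\quad a\to x\leftarrow b,\qquad x\to y\leftarrow b,\nonumber\\
\cH&:\quad b\to y\leftarrow a,\qquad y\to x\leftarrow a.
\end{align}
For $\cG$, eliminating $y$ and $x$ gives $U_y=\{x,b\}$ and $U_x=\{a,b\}$. The only relation produced is $(a\perp b)$, and by symmetry the same is true for $\cH$. This relation holds in both graphs, so they are indistinguishable, although they have different skeletons and different colliders. Both are falsified by a bit shared among all four nodes.

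\subsection{One pair of variables}

Let $\cH$ be a connected undirected graph that stays connected after the removal of any clique, for instance an $m\times m$ square lattice with $m\geq3$. Suppose that we observe one nonadjacent pair $\{a,b\}$ jointly, and every other variable only on its own.

The hull of $\{a,b\}$ is all of $V$. Otherwise, the boundary of a component outside the hull would be a clique that separates this component from $a$ or from $b$. By Lemma~\ref{lem:hull}, every structure $\cG$ indistinguishable from $\cH$ satisfies $\cI(\cG)=\cI(\cH)$. Thus this scenario leaves $\cH$ with the same equivalence class as joint observation of all variables, however large the graph.

\subsection{Entropies do not decide indistinguishability}

Let the maximal contexts be $\{a,b\}$, $\{x\}$ and $\{y\}$, and consider
\begin{align}
\cG&:\quad a\to x\to y\to b,\nonumber\\
\cH&:\quad a\to y\to x\to b.
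\end{align}
Neither structure implies an independence relation inside a context. They also allow the same marginal entropies, namely those with
\begin{equation}
0\leq I(X_a:X_b)\leq\min_{v\in V}H(X_v).
\end{equation}
These bounds follow from data processing. Any vector that obeys them is realized in both structures by giving all four variables a common part and independent private parts.

Nevertheless, $\Sigma_\cM(\cG)=\{(b\perp a\,|\,y),\,(y\perp a\,|\,x)\}$, and the second relation fails in $\cH$. So the two orders of the mediators are distinguishable, although neither mediator is ever observed together with another variable.

Here bits already provide a witness. In $\cG$, let $X_x=X_a$ and $X_b=X_y$, and let $(X_a,X_b)$ equal $00$, $01$, $11$ with probabilities $1/6$, $1/6$, $2/3$. Consider any bit that makes $X_a$ and $X_b$ conditionally independent. Since $10$ never occurs, it takes one value on all of $00$ and the other on all of $11$. The first value thus has probability between $1/6$ and $1/3$. In $\cH$ both mediators are such bits, and their marginals force $X_y=X_b$ and $X_x=X_a$. The relation $(a\perp x\,|\,y)$ of $\cH$ would then make $X_a$ a function of $X_b$, which it is not.

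\section{Conclusion}\label{sec:concl}

We have determined when two Bayesian networks or Markov random fields allow the same marginals in a given scenario. Adhesivity shows that an efficiently computable set of independence relations accounts for all observable consequences of a structure. The rigidity of cuts shows that every indistinguishable structure must imply these relations, even when they involve variables that are never measured together. This extends Markov equivalence to limited marginals, and it allows one to check, before collecting data, whether a planned set of measurements can separate two causal hypotheses.

The result has three limits. First, the criterion is sufficient for every choice of alphabets, but our proof of necessity may use large ones. For prescribed alphabets the equivalence classes could be coarser. Second, the proof uses the one-variable marginals throughout, so it does not classify structures with variables that are never observed \cite{EvansFree,Ansanelli}. Third, all nodes are classical. A natural next case is that of quantum mediators of known dimension, where Lemma~\ref{lem:rigid} would have to be replaced by a self-testing statement.

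\end{document}
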